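# A Short Proof of the Support Theorem for Dependent Dirichlet Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

At finitely many covariate values, a dependent Dirichlet process gives positive probability to every weak neighborhood of any collection of distributions that are absolutely continuous with respect to the base distributions. MacEachern (2000) proved this under two conditions: the joint law of the locations is equivalent to the product of the base distributions, and the stick-breaking variables can fall together into any interval near zero. This article gives a short proof under the same conditions. The support is closed and is preserved by the update of the Polya urn, so the result follows from the convergence of empirical distributions. The method also yields a sharp condition. If the base distributions have infinite supports, and the joint support of the locations is their product, then the prior has the largest possible support exactly when the stick-breaking variables can be arbitrarily small simultaneously.

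**Key Words:** Distributional equation; empirical distribution; nonparametric Bayesian analysis; Polya urn; stick-breaking; weak support.

## 1 Introduction

A nonparametric prior is chosen so that the data are free to move the analysis toward any reasonable distribution. With a covariate in the model, this freedom is needed at several covariate values at once. In a trial run at $d$ centers, for example, the prior should encourage the $d$ distributions of patient effects to resemble one another without forcing them to do so. The dependent Dirichlet process of MacEachern (1999, 2000) was designed for such problems. Its main theoretical result, Theorem 3.3 of MacEachern (2000), gives conditions under which the dependence leaves the weak support large.

Existing treatments construct an event on which the random distributions are near a given target. MacEachern (2000) truncates the target to a cube, discretizes it on a grid, and fills each cell with a suitable number of small lumps of mass, first for one distribution and then for $d$. Barrientos, Jara and Quintana (2012) work with copulas having positive densities, and steer the locations and masses to match the target on a partition. Iturriaga, Sing Long and Jara (2024) extend the theory to Polish spaces. For the general process, both of these later papers require the vector of stick-breaking variables to range over the whole unit cube, which is more than MacEachern assumes. For a single random distribution, Ferguson (1973) treats the Dirichlet process, and Bissiri and Ongaro (2014) show that a proper species sampling prior has full support exactly when its largest mass can be arbitrarily small.

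The proof given here works with the support itself. Under MacEachern's conditions, it rests on three observations.

1. The support is closed and is not empty.

2. A member of the support remains in the support when it is mixed with a small point mass.

3. Repeated mixing, with weights $1/(m+1), 1/(m+2), \ldots$, carries any starting point to the target when the point masses are sampled from the target.

There is no truncation, partition, allocation of mass to cells, or estimate of a distance. All values of $d$ are handled at once, and no earlier support theorem is used.

The ingredients are classical. The second observation comes from the distributional equation of Sethuraman (1994), which also defines the Markov chain of Feigin and Tweedie (1989). The principle that the support of an invariant law is preserved by the random maps that generate it is familiar from self-similar measures (Hutchinson, 1981) and affine recursions (Buraczewski, Damek and Mikosch, 2016). The recursion in the third observation is that of the Polya urn (Blackwell and MacQueen, 1973). Hjort (2000) studies both the equation and the support for a single stick-breaking prior, but obtains the support separately, through partitions. The contribution here is to combine these ingredients into a proof of the support theorem.

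Section 2 fixes notation and lists the standard facts that are needed. Section 3 proves the theorem, and then turns to the single $p$ model and to the sharp condition on the masses. Section 4 concludes. Appendix A proves the sharp condition, on which the main proof does not depend.

## 2 Notation and motivating ideas

Fix distinct points $x_1,\ldots,x_d$ of the covariate space. Distribution functions on $\mathcal{R}^p$ are identified with their probability measures, and $\delta_t$ is the point mass at $t$. At these $d$ points, the definition of the dependent Dirichlet process reads as follows.

**Definition 2.1** *Let $\theta_i=(\theta_{i1},\ldots,\theta_{id})$, $i=1,2,\ldots$, be i.i.d. with law $H$ on $(\mathcal{R}^p)^d$, where $\theta_{ij}$ has the base distribution $F_{0,x_j}$. Let $V_i=(V_{i1},\ldots,V_{id})$, $i=1,2,\ldots$, be i.i.d. and independent of the $\theta_i$, where $V_{ij}\sim \mathrm{Beta}(1,M_{x_j})$ with $0<M_{x_j}<\infty$. The dependent Dirichlet process at $x_1,\ldots,x_d$ is $F=(F_{x_1},\ldots,F_{x_d})$, where*

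$$F_{x_j}=\sum_{i=1}^{\infty}p_{ij}\,\delta_{\theta_{ij}},\qquad p_{ij}=V_{ij}\prod_{k<i}(1-V_{kj}). \tag{1}$$

The dependence within each $\theta_i$ and within each $V_i$ is arbitrary. In MacEachern's formulation it is induced by transformations of two stochastic processes, which play no further role here. The masses sum to one almost surely, since the mass left after $n$ terms has expectation $(M_{x_j}/(1+M_{x_j}))^n$.

Let $\mathcal{D}$ be the set of $d$-tuples of distributions on $\mathcal{R}^p$, with the metric $\rho(G,G')=\sum_{j=1}^d d_L(G_j,G'_j)$, where $d_L$ is the Levy distance. The *support* of a random element of a metric space is the set of points all of whose neighborhoods have positive probability. Three textbook facts will be used (Billingsley, 1999; Dudley, 2002).

(a) The space $\mathcal{D}$ is separable, and convergence under $\rho$ is weak convergence of each coordinate.

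(b) In a separable metric space, a support is closed and has probability one. In particular, it is not empty.

(c) The empirical distributions of an i.i.d. sequence in $\mathcal{R}^p$ converge weakly to the sampling distribution with probability one (Dudley, 2002, Theorem 11.4.1).

The tuple $F$ is a Borel random element of $\mathcal{D}$. Indeed, stopping (1) after $n$ terms and placing the remaining mass at the origin gives a continuous function of finitely many variables, and these functions converge to $F$ almost surely. Write $S$, $K_V$ and $K_\theta$ for the supports of $F$, $V_1$ and $\theta_1$.

The motivating idea is to regard (1) as the repetition of a single operation. For $v\in[0,1]^d$, $t\in(\mathcal{R}^p)^d$ and $G\in\mathcal{D}$, define $T(v,t,G)\in\mathcal{D}$ by

$$T(v,t,G)_j=v_j\,\delta_{t_j}+(1-v_j)\,G_j,\qquad j=1,\ldots,d.$$

The map $T$ is jointly continuous by (a), because a bounded continuous $f$ has integral $v_jf(t_j)+(1-v_j)\int f\,dG_j$ under the $j$th coordinate.

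## 3 Theoretical Results

The first result says that this operation never leads out of the support.

**Lemma 3.1** *If $v\in K_V$, $t\in K_\theta$ and $G\in S$, then $T(v,t,G)\in S$.*

**Proof.** Let $F'$ be formed as in (1) from the pairs $(V_i,\theta_i)$, $i\ge2$. Then $F=T(V_1,\theta_1,F')$, the three arguments are independent, and $F'$ has the law of $F$. Given a neighborhood $O$ of $T(v,t,G)$, continuity provides open neighborhoods $O_1,O_2,O_3$ of $v,t,G$ with $T(O_1\times O_2\times O_3)\subset O$. Hence

$$P(F\in O)\ \ge\ P(V_1\in O_1)\,P(\theta_1\in O_2)\,P(F'\in O_3)\ >\ 0. \qquad\square$$

The next result is Theorem 3.3 of MacEachern (2000).

**Theorem 3.2** *Let $F$ be as in Definition 2.1, and assume the following.*

*(A) The law $H$ and the product $F_{0,x_1}\times\cdots\times F_{0,x_d}$ are mutually absolutely continuous.*

*(B) For some $\gamma>0$, $P(a<V_{1j}<b \text{ for } j=1,\ldots,d)>0$ whenever $0<a<b<\gamma$.*

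*Let $F^*=(F_1^*,\ldots,F_d^*)$, where each $F_j^*$ is absolutely continuous with respect to $F_{0,x_j}$. Then $P(\rho(F,F^*)<\epsilon)>0$ for every $\epsilon>0$.*

**Proof.** The claim is that $F^*\in S$. By (A), $Q=F_1^*\times\cdots\times F_d^*$ is absolutely continuous with respect to $H$, so $Q(K_\theta)=1$. By (c), almost every i.i.d. sequence $t_1,t_2,\ldots$ from $Q$ therefore satisfies

$$t_i\in K_\theta\ \text{ for all } i,\qquad \frac1n\sum_{i=1}^n\delta_{t_{ij}}\to F_j^*\ \text{ weakly, for all } j. \tag{2}$$

Fix one such sequence, any $G^{(0)}\in S$, and an integer $m\ge1/\gamma$. Define $G^{(n)}\in\mathcal{D}$ by

$$G^{(n)}_j=\frac{m\,G^{(0)}_j+\sum_{i=1}^n\delta_{t_{ij}}}{m+n}. \tag{3}$$

For $n\ge1$ we have $G^{(n)}=T(v^{(n)},t_n,G^{(n-1)})$, where every coordinate of $v^{(n)}$ equals $1/(m+n)$. This number lies in $(0,\gamma)$, so $v^{(n)}\in K_V$ by (B). Lemma 3.1 and induction give $G^{(n)}\in S$ for all $n$. By (2), $G^{(n)}\to F^*$. Since $S$ is closed, $F^*\in S$. $\square$

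The proof uses (A) and the absolute continuity of $F^*$ only to find a law $Q$ with marginals $F_1^*,\ldots,F_d^*$ and with $Q(K_\theta)=1$. Under (B), the marginals of *any* law on $K_\theta$ thus form a member of $S$.

This remark identifies the support. Let $K_j$ be the support of $F_{0,x_j}$, and put

$$S_0=\{G\in\mathcal{D}: G_j(K_j)=1\text{ for }j=1,\ldots,d\}.$$

The set $S_0$ is closed by the portmanteau theorem, and it contains $F$ almost surely. Hence $S\subset S_0$ for every dependent Dirichlet process, and $S_0$ is the largest support possible.

**Corollary 3.3** *Under (A) and (B), $S=S_0$. In particular, $S$ contains the closure of the set of targets in Theorem 3.2.*

**Proof.** Mutually absolutely continuous laws have the same support, so $K_\theta=K_1\times\cdots\times K_d$. For $F^*\in S_0$, the product of the $F_j^*$ gives probability one to $K_\theta$, and the preceding remark applies. The last statement holds because $S$ is closed. $\square$

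The last statement is Corollary 3.4 of MacEachern (2000).

### 3.1 The single p model

In the single $p$ model the masses do not depend on the covariate, so that $V_{i1}=\cdots=V_{id}$. Its support theorem, Theorem 3.9 of MacEachern (2000), follows at once.

**Corollary 3.4** *For the single $p$ model, (A) implies $S=S_0$.*

**Proof.** A beta variable falls in each open subinterval of $(0,1)$ with positive probability, so (B) holds with $\gamma=1$. Apply Corollary 3.3. $\square$

### 3.2 Connections

Expression (3) is the predictive distribution of a Polya urn with initial measure $mG_j^{(0)}$, after the observations $t_{1j},\ldots,t_{nj}$. The proof thus says that the support is preserved by Bayesian updating, and that the updates are consistent.

Unwinding the induction shows what replaces the usual allocation of mass to cells. It takes $V_{ij}$ near $1/(m+n+1-i)$ for $i=1,\ldots,n$. The product in (1) then telescopes, and the first $n$ masses are all near $1/(m+n)$, at every covariate value. With equal masses, a random sample from the target already has the right proportions.

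Condition (B) asks that the coordinates of $V_1$ can be small and nearly equal. The next theorem shows that only smallness matters. It is an analogue, for $d$ dependent distributions, of the criterion of Bissiri and Ongaro (2014).

**Theorem 3.5** *Let $F$ be as in Definition 2.1, and assume that $K_\theta=K_1\times\cdots\times K_d$, as is the case under (A). Consider the condition*

*(C) $P(\max_j V_{1j}<\eta)>0$ for every $\eta>0$.*

*If (C) holds, then $S=S_0$. Conversely, if $S=S_0$ and every $K_j$ is infinite, then (C) holds.*

**Proof.** The argument is given in Appendix A.

Condition (C) is strictly weaker than (B). Take $d=2$ and $M_{x_1}\ne M_{x_2}$, and drive both stick-breaking variables by one uniform variable $U$, so that $V_{1j}=1-(1-U)^{1/M_{x_j}}$. Small values of $U$ give (C). However, $K_V$ lies on the curve $(1-v_1)^{M_{x_1}}=(1-v_2)^{M_{x_2}}$, which contains no point $(u,u)$ with $0<u<1$, and so (B) fails. Condition (C) can also fail, as it does when $M_{x_1}=M_{x_2}=1$ and $V_1=(U,1-U)$.

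## 4 Conclusions

The support theorem for dependent Dirichlet processes follows from the self-similarity of stick-breaking and the law of large numbers. The beta form of the marginals was used in the main proof only to ensure that the masses sum to one. Theorem 3.2 therefore holds for any stick-breaking prior with i.i.d. vectors $V_i$, independent of the i.i.d. locations, whose masses sum to one and which satisfies (A) and (B).

The results concern the weak topology at finitely many covariate values. Neighborhoods that are uniform in the covariate, or that are defined by stronger distances, require further arguments.

## 6 Appendix A

### 6.1 Proof of Theorem 3.5

*Part one. Sufficiency of (C).*

The idea is to replace the equal masses in (3) by geometric masses, using the classical fact that Cesàro convergence implies Abel convergence.

Let $F^*\in S_0$. The product of the $F_j^*$ gives probability one to $K_\theta$, so there is a sequence satisfying (2). Write $E_{nj}=n^{-1}\sum_{i\le n}\delta_{t_{ij}}$. Take any $v\in K_V\cap(0,1)^d$. Start from any member of $S$, and apply Lemma 3.1 with this $v$ and with $t_n,t_{n-1},\ldots,t_1$ in turn. The starting point retains weight $(1-v_j)^n$ in coordinate $j$. Letting $n\to\infty$ shows that the closed set $S$ contains the tuple $G^v$ given by

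$$G^v_j=\sum_{i=1}^\infty v_j(1-v_j)^{i-1}\delta_{t_{ij}}=\sum_{n=1}^\infty n\,v_j^2(1-v_j)^{n-1}E_{nj}.$$

The second equality holds because $\sum_{n\ge i}v_j^2(1-v_j)^{n-1}=v_j(1-v_j)^{i-1}$.

The coefficients of the $E_{nj}$ are nonnegative and sum to one, and each tends to zero as $v_j\to0$. Since $E_{nj}\to F_j^*$ weakly, integration against a bounded continuous function shows that $G^v\to F^*$ as $v\to0$. Finally, $V_1\in K_V\cap(0,1)^d$ almost surely, so (C) provides points of this set that tend to $0$. Hence $F^*\in S$.

*Part two. Necessity of (C).*

Suppose that every $K_j$ is infinite and that (C) fails. Then $\max_jV_{1j}\ge\eta$ almost surely for some $\eta\in(0,1)$. Since $p_{1j}=V_{1j}$, almost surely some $F_{x_j}$ has an atom of mass at least $\eta$.

Choose an integer $N>1/\eta$ and put $c=(1-\eta)/(N-1)$, so that $c<1/N$. For each $j$, let $F_j^*$ be uniform on $N$ distinct points of $K_j$, and surround these points by disjoint open balls $B_{j1},\ldots,B_{jN}$. By the portmanteau theorem,

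$$O=\{G\in\mathcal{D}:G_j(B_{jk})>c\text{ for all }j\text{ and }k\}$$

is open, and it contains $F^*$. Any point of $\mathcal{R}^p$ lies outside at least $N-1$ of the balls $B_{j1},\ldots,B_{jN}$. For $G\in O$, every atom of every $G_j$ therefore has mass less than $1-(N-1)c=\eta$. Thus $P(F\in O)=0$, and $F^*$ belongs to $S_0$ but not to $S$. $\square$
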